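# Frank-Wolfe with Fewer Broadcasts: Nearly Tight Communication Bounds for Distributed Sparse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a sparse combination of atoms stored across a network with $N$ nodes and diameter $D$, where each atom is described by $d$ numbers. The distributed Frank-Wolfe algorithm of Bellet et al. reaches error $\epsilon$ with $O(Nd/\epsilon)$ communication. Under the same curvature assumption, we deliver the solution and its atoms to one node at expected cost $\tilde O(Nd/\epsilon^{1/3})+O((N+Dd)/\epsilon)$, independently of the number of atoms. For losses that are smooth on a Euclidean feature space of dimension $r=\Omega(1/\epsilon)$, we determine the randomized communication complexity on every network. Up to logarithmic factors, it is $N\min\{r,\sqrt d/\epsilon,1/\epsilon^2\}+Dd/\epsilon$ bits. This setting includes LASSO ($r=d$) and kernel methods ($r=\infty$).

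## 1 Introduction

Many predictors are short weighted sums of objects chosen from a large pool, such as features, training points or base classifiers. When these objects, called *atoms*, are spread over a network, a learner has to locate the useful ones and then move them to the place where the predictor is assembled. We ask how much communication each task requires.

Let $A=[a_1\dots a_n]$ be the matrix of atoms and let $g$ be convex and continuously differentiable. The problem is

$$\min_{\alpha\in\mathbb R^n}\ f(\alpha)=g(A\alpha)\quad\text{s.t.}\quad\|\alpha\|_1\le\beta, \tag{1}$$

or its analogue over the unit simplex. Bellet, Liang, Bagheri Garakani, Balcan and Sha (2015) solved (1) with a distributed Frank-Wolfe algorithm (dFW) that sends $O(Nd/\epsilon)$ numbers. They also proved a lower bound of order $Dd/\epsilon$ for algorithms that leave the selected atoms at some node. That bound concerns deterministic algorithms with $d=1/(6\epsilon)$, and it rests on a counting assumption about finite-precision vectors. On a star, the two bounds differ by a factor of $N$.

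We keep the output requirement of their lower bound and improve both bounds.

1. Assuming only bounded curvature, $\tilde O(\epsilon^{-1/3})$ vector broadcasts suffice in place of $O(1/\epsilon)$. The sparsity remains $O(1/\epsilon)$, and the cost does not depend on $n$ (Theorem 2).
2. For Euclidean-smooth losses in a feature space of dimension $r$, let
$$M=\min\{r,\ \sqrt d/\epsilon,\ 1/\epsilon^2\}.$$
Then $\tilde O(NM+(N+Dd)/\epsilon)$ bits suffice (Theorem 3).
3. On every network, every randomized algorithm for these losses needs $\Omega(NM+Dd\min\{r,1/\epsilon\})$ bits (Theorem 4).

The last two bounds match when $r=\Omega(1/\epsilon)$. This is the range in which sparsity $O(1/\epsilon)$ is informative, since an exact solution with $r+1$ atoms always exists.

**Outline.** Section 2 recalls the Frank-Wolfe method. Section 3 gives our two algorithms and some applications. Section 4 proves the lower bound. Section 5 discusses earlier work and Section 6 concludes. The appendices contain the proofs of the upper bounds.

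**Notations.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. The Bregman divergence of $g$ is $B(z,z')=g(z)-g(z')-\langle\nabla g(z'),z-z'\rangle$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(nNd/\epsilon)$. For Theorem 2, only $\log(N/\epsilon)$ occurs.

## 2 The Frank-Wolfe Algorithm

Let $\mathcal S=\{\pm\beta a_j\}_{j\in[n]}$ for the $\ell_1$ ball and $\mathcal S=\{a_j\}_{j\in[n]}$ for the simplex. Problem (1) amounts to minimizing $g$ over $\mathcal Z=\operatorname{conv}\mathcal S$. Fix a minimizer $z^*$. The curvature constant $C_f$ (Jaggi, 2013) is the least number such that

$$B(z+\gamma(s-z),z)\le \gamma^2C_f/2\qquad\text{for all } z,s\in\mathcal Z,\ \gamma\in[0,1]. \tag{2}$$

Take weights $w_k>0$ with partial sums $W_k$, where $W_0=0$. A Frank-Wolfe step picks $s_k\in\mathcal S$ and sets $z_k=(W_{k-1}z_{k-1}+w_ks_k)/W_k$. Throughout, we write

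$$u_k=\nabla g(z_{k-1}),\qquad \ell_k(z)=g(z_{k-1})+\langle u_k,z-z_{k-1}\rangle\le g(z).$$

By (2), $g(z_k)\le\ell_k(z_k)+C_fw_k^2/(2W_k^2)$. Hence, for any choice of $s_k$ and any affine function $\ell$,

$$W_k(g-\ell)(z_k)\le W_{k-1}(g-\ell)(z_{k-1})+w_k(\ell_k-\ell)(s_k)+\frac{C_fw_k^2}{2W_k}. \tag{3}$$

The classical method (Frank and Wolfe, 1956) lets $s_k$ minimize $\ell_k$. The dFW algorithm implements this rule by broadcasting every selected atom.

**Theorem 1** (Bellet et al., 2015). *Run over a spanning tree, dFW finds an $\epsilon$-approximate solution with $O(C_f/\epsilon)$ atoms and transmits $O(NdC_f/\epsilon)$ real numbers.*

## 3 Distributed Frank-Wolfe with Fewer Broadcasts

The nodes $v_1,\dots,v_N$, with $N\ge2$, form a connected graph of diameter $D$. All of them know $g$, and $v_i$ holds a part $\mathcal S_i$ of $\mathcal S$. Nodes without atoms only relay messages and are omitted from sums over nodes. A message is charged on every edge it crosses, and local computation is free.

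At the end, one node must hold a feasible $\alpha$ with optimality gap at most $\epsilon$, together with the atoms in its support. Our algorithms use a breadth-first spanning tree and produce the output at its root.

### 3.1 Basic Algorithm

Here the atoms lie in $\mathbb R^d$ and, as in Theorem 1, we count real numbers. We assume that a bound $C\ge C_f$ is known. Set $K=\max\{3,\lceil12C/\epsilon\rceil\}$, and then divide $g$ and $\epsilon$ by $C$, so that $C_f\le1$. Let

$$h_i(x)=\min_{s\in\mathcal S_i}\langle x,s\rangle,\quad W_k=\frac{k(k+1)}2,\quad\theta=K^{-1/3},\quad\eta=\frac{\ln N}K,\quad\lambda_k=\frac{(1+\theta)k}{k+\theta W_k}.$$

Note that $\lambda_1=1$ and $0<\lambda_k\le1$.

The search direction $x_k$ combines a long-term and a short-term average of the gradients. The short-term average damps oscillations, so the nodes can extrapolate $x_k$ for many iterations without hearing from the root. Rejection sampling corrects the remaining error, at the price of sending the true $x_k$ to a few nodes.

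> **Algorithm 1: Frank-Wolfe with lazy broadcasts**
>
> The root fixes $z_0\in\mathcal Z$. For $k=1,\dots,K$:
>
> 1. The root forms the affine functions
> $$\bar\ell_k=(1-\lambda_k)\bar\ell_{k-1}+\lambda_k\ell_k,\qquad L_k=\theta W_k\bar\ell_k+(1-\theta)\sum_{t\le k}t\,\ell_t,$$
> with gradients $\bar u_k$ and $x_k$ respectively.
> 2. If $k=1$, or $W_k>(1+\theta)W_\tau$, or $\sum_{t=\tau+1}^kt\rho_t>1/(4\eta)$, the root broadcasts $(x_k,\bar u_k)$ and $\tau$ is set to $k$. In every case, all nodes form $\hat x_k=x_\tau+(W_k-W_\tau)\bar u_\tau$.
> 3. Draw $i$ with probability proportional to $e^{-\eta h_i(\hat x_k)}$ and send $(x_k,z_0)$ to $v_i$. That node accepts with probability
> $$\exp\big(-1-\eta\,[h_i(x_k)-h_i(\hat x_k)-\langle x_k-\hat x_k,z_0\rangle]\big).$$
> Repeat until a node accepts. It returns $s_k\in\arg\min_{s\in\mathcal S_i}\langle x_k,s\rangle$, with its index and sign.
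> 4. The root sets $z_k=(W_{k-1}z_{k-1}+ks_k)/W_k$, $\ F_k=g(z_k)-\bar\ell_k(z_k)$ and $\rho_{k+1}=2\sqrt{F_k\ln K}+4/K$.
>
> **Stopping criterion:** broadcast $x_K$ and compute $\min_{\mathcal Z}L_K$. If $g(z_K)-\min_{\mathcal Z}L_K/W_K\le\epsilon$, output the weights of $z_K$. Otherwise start again.

**Theorem 2.** *Algorithm 1 terminates with probability one. The root then holds a feasible $\alpha$ with optimality gap at most $\epsilon$ and at most $K=O(1+C/\epsilon)$ nonzero entries, together with the corresponding atoms. The expected number of reals transmitted is*

$$O\big(Nd\,K^{1/3}\log^{3/2}(NK)+(N+Dd)K\big).$$

*Proof.* One potential inequality controls both the optimality gap and the quantities $F_k$. These in turn control the extrapolation error and the number of broadcasts. The full argument is in Appendix A. ∎

### 3.2 A Sketched Variant

With Euclidean smoothness the cost can be reduced further. We now count bits. We also separate the size of an atom's description from the dimension in which it lives, as kernel methods require.

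**Assumption 1.** Each atom is the image, under a public map $\varphi$ into $\mathbb R^r$ with $r\ge d$, of a *record* of $d$ words. A word has $\Theta(\log(nd/\epsilon))$ bits. Every $s\in\mathcal S$ has $\|s\|\le1$. The function $g$ is convex on $\mathbb R^r$, its gradient is $1$-Lipschitz, and $\|\nabla g(0)\|\le(nd/\epsilon)^{O(1)}$.

*Explicit* atoms are the case in which $r=d$ and the record lists the coordinates. There are only finitely many possible records, so an infinite-dimensional feature space can be replaced by the span of their images. We therefore allow $r=\infty$. Holding an atom means holding its record. The nodes share a source of randomness.

We use the following sketch $\mathrm{Sk}_b(w)$ of a vector $w$ with $\|w\|\le2$. Let $\rho$ be the least positive multiple of $\epsilon$ with $\rho\ge\|w\|$. For fresh shared standard Gaussian vectors $\xi_1,\dots,\xi_b$, the root draws independent signs $\sigma_t$ with

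$$\mathbb E[\sigma_t\mid\xi_t]=(\|w\|/\rho)\operatorname{sgn}\langle\xi_t,w\rangle .$$

It broadcasts $\rho$ and the signs, which takes $b+O(\log(1/\epsilon))$ bits. Every node then forms

$$\mathrm{Sk}_b(w)=\sqrt{\pi/2}\;\frac\rho b\sum_{t\le b}\sigma_t\xi_t .$$

The algorithm runs in phases. Each phase announces a reference gradient once and then spends one sign per iteration on the deviation from it. An early reference is cheap because it is determined by few atoms. A late reference is cheap because it is close to its predecessor. The term $\sqrt d/\epsilon$ is where these two costs cross.

Take $\epsilon=2^{-P}$ and $\eta=1/200$. For a large absolute constant $c_1$, let

$$K_p=\lceil c_12^p\ln(n/\epsilon)\rceil,\qquad b_p=\lceil c_12^{-p}P^2\ln(4n)/\epsilon^2\rceil .$$

> **Algorithm 2: Sketched Frank-Wolfe**
>
> Set $q_{-1}=\hat q_{-1}=\nabla g(0)$. The root fetches $\bar z_0\in\mathcal S$ minimizing $\langle\nabla g(0),\cdot\rangle$ to within $1/2$. For $p=0,\dots,P-1$:
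>
> 1. The root announces an estimate $\hat q_p$ of $q_p=\nabla g(\bar z_p)$ by the method with the smallest worst-case length:
>    - (a) broadcast $q_p$ rounded to Euclidean accuracy $\epsilon/P$;
>    - (b) broadcast the signed records whose average is $\bar z_p$, so that $\hat q_p=q_p$;
>    - (c) set $\hat q_p=\hat q_{p-1}+\mathrm{Sk}_{b_p}(q_p-q_{p-1})$.
> 2. Set $z_0=\bar z_p$. For $k=1,\dots,K_p$:
>    - draw $s_k\in\mathcal S$ with probability proportional to $\exp(-\eta\langle s,\,k\hat q_p+\sum_{t<k}\hat w_t\rangle)$, and send its record, index and sign to the root;
>    - the root broadcasts $\hat w_k=\mathrm{Sk}_1(u_k-q_p)$ and sets $z_k=\frac1k\sum_{t\le k}s_t$.
> 3. Set $\bar z_{p+1}=z_{K_p}$.
>
> Finally, the root runs ordinary Frank-Wolfe to accuracy $\epsilon$ on the atoms it has received.

**Theorem 3.** *Under Assumption 1, Algorithm 2, run with $\epsilon$ reduced by a constant factor, gives the root an $\epsilon$-approximate solution and its $O(1/\epsilon)$ atoms with probability at least $2/3$. It communicates*

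$$\tilde O\Big(N\min\Big\{r,\frac{\sqrt d}\epsilon,\frac1{\epsilon^2}\Big\}+\frac{N+Dd}\epsilon\Big)\ \text{bits}.$$

*Proof.* Smoothness bounds the variance of the sketches in terms of the optimization error. As a result, each phase halves a bound on the expected gap. The full argument is in Appendix B. ∎

### 3.3 Illustrative Examples

We return to the three applications considered by Bellet et al. In the first two, $\epsilon$ is measured after scaling to Assumption 1.

**LASSO with distributed features.** The atoms are explicit columns and $g(z)=\frac12\|z-y\|^2$. Since $\sqrt d/\epsilon$ is the geometric mean of $d$ and $\epsilon^{-2}$, we have $M=\min\{d,\epsilon^{-2}\}$. For $d\ge1/\epsilon$, the cost is $\tilde O(N\min\{d,\epsilon^{-2}\}+Dd/\epsilon)$. The same bound holds for sparse logistic regression.

**Kernel SVM with distributed examples.** A record is a labeled example with its index, and $\varphi$ is the feature map of the augmented kernel. For every bounded kernel, the cost is $\tilde O(N\min\{\sqrt d/\epsilon,\epsilon^{-2}\}+Dd/\epsilon)$. Up to logarithms, the term in $N$ is smaller than that of dFW by a factor of at least $\sqrt d$.

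**Boosting with distributed base classifiers.** The loss is a log-sum-exp at temperature $T$, and the entries of $A$ lie in $[-1,1]$. Euclidean scaling would lose a factor of $d$ in the accuracy. However, $C_f\le4/T^2$, so Theorem 2 applies with $K=O(1+1/(T^2\epsilon))$.

## 4 Theoretical Analysis

### 4.1 Dependence on the Network Topology

Our bounds depend on the graph only through $N$ and $D$.

**Stars and balanced trees.** Here $D=O(\log N)$, so moving the atoms costs only $\tilde O(d/\epsilon)$. Take $N=d=1/\epsilon$ as an example, and ignore logarithms. Then dFW costs $\epsilon^{-3}$ and Algorithm 1 costs $\epsilon^{-7/3}$. Algorithm 2 costs $\epsilon^{-2}$ for explicit atoms and $\epsilon^{-5/2}$ for kernels.

**Paths.** When $D=\Theta(N)$, moving the atoms already costs $Nd/\epsilon$. The lower bound below shows that, for $r=\Omega(1/\epsilon)$, dFW is then optimal up to logarithms, even among randomized algorithms.

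### 4.2 Lower Bound on Communication Cost

We use two families of least-squares instances. In the first, a good solution must find many elements of a sparse set intersection, which forces $\Omega(M)$ bits through a typical node. In the second, many random atoms must cross each of $D$ edge-disjoint cuts.

#### 4.2.1 Setup

An algorithm may use shared and private randomness and any amount of interaction. On every input, one node produces the output, which must be correct with probability at least $2/3$. The cost is the largest expected number of bits over all inputs.

We use the usual message-passing conventions. Messages are self-delimiting and include the names of their endpoints, and timing carries no information. Thus the traffic across any cut is a two-party protocol between its sides. These conventions affect Theorem 3 only by a logarithmic factor.

Assume that $d$ and $1/\epsilon$ exceed a sufficiently large absolute constant. We take $\beta=1$ and $g(z)=\frac12\|z-y\|^2$ with $y$ public. Our atoms have norm at most $2$. Halving them and $y$ gives Assumption 1 and changes $\epsilon$ by a factor of $4$, which does not affect the result.

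For the first family, put $c=2^{-11}$ and let $b$ be the largest power of $4$ not exceeding $\min\{d/2,(c/\epsilon)^2\}$. Define

$$k=\Big\lfloor\min\Big\{\frac r{2b},\frac c{\epsilon\sqrt b}\Big\}\Big\rfloor\ge1,\qquad m=kb,\qquad q=\frac1{\sqrt b},\qquad h=qm=k\sqrt b .$$

Then $m=\Theta(M)$, $k+m\le r$ and $h\le c/\epsilon$. We may assume that $q$ and $1/h$ are below any fixed positive constant.

Use distinct coordinate vectors $e'_1,\dots,e'_k,e_1,\dots,e_m$. Divide $[m]$ into $k$ blocks of size $b$, and let $t(l)$ be the block containing $l$. Set $y=\frac1{2k}\sum_te'_t$. Node $v_1$ holds the atoms $a_t$, and each node $v_i$ with $i\ge2$ holds the atoms $a_{il}$, where

$$a_t=e'_t+\frac1{\sqrt b}\sum_{l:\,t(l)=t}X_le_l\quad(t\in[k]),\qquad a_{il}=Y_{il}\,e_l\quad(l\in[m]).$$

The $X_l$ are independent fair bits. Given $X$, the bits $Y_{il}$ are independent, with mean $1/2$ if $X_l=0$ and mean $q/(N-1)$ if $X_l=1$.

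Each atom is specified by an index and at most $b$ bits, so it fits in a record. When $r=d$, it can be written out explicitly. We call $(i,l)$ a *hit* if $X_l=Y_{il}=1$.

#### 4.2.2 Analysis

We first show that the large weights of a good solution identify many hits. Let $Z_{il}$ be the indicator that the output $\alpha$ is feasible and $|\alpha_{il}|\ge1/(8h)$.

**Claim 1.** *For a uniformly random pair $(i,l)$ with $i\ge 2$,*

$$\Pr[Z_{il}=1]\le8q\qquad\text{and}\qquad\Pr[Z_{il}=1\mid X_l=Y_{il}=1]\ge1/8 .$$

*Proof.* A feasible vector has at most $8h=8qm$ entries of magnitude at least $1/(8h)$. This gives the first bound.

Let $J$ be the set of indices $l$ that occur in a hit, and let $J_1$ be the set of those that occur in exactly one. Both cardinalities are binomial, with means between $(1-q)h/2$ and $h/2$. By Chebyshev's inequality, $h/4\le|J_1|\le|J|\le h$ with probability at least $5/6$. With probability at least $1/2$, this event holds and the algorithm is correct. Assume both.

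Writing $\omega_l=\sum_iY_{il}\alpha_{il}$, we have

$$2f(\alpha)=\sum_t\Big(\alpha_t-\frac1{2k}\Big)^2+\sum_l\Big(\frac{X_l\alpha_{t(l)}}{\sqrt b}+\omega_l\Big)^2 .$$

Let $\nu_t\in[0,1]$ be the fraction of indices in block $t$ with $X_l=1$ and $l\notin J$. An unconstrained minimizer $\alpha^*$ has

$$\alpha_t^*=\frac1{2k(1+\nu_t)}\in\Big[\frac1{4k},\frac1{2k}\Big].$$

It puts weight $-\alpha^*_{t(l)}/\sqrt b$ on one hit for each $l\in J$, and weight zero elsewhere. Its $\ell_1$ norm is at most $\frac12+\frac{|J|}{2h}\le1$, so it is feasible. Consequently $\frac12\|A\alpha-A\alpha^*\|^2=f(\alpha)-f(\alpha^*)\le\epsilon$, and

$$\sum_{l\in J}\Big(\frac{\alpha^*_{t(l)}}{\sqrt b}+\omega_l\Big)^2\le2\sum_{l\in J}\Big(\frac{\alpha_{t(l)}}{\sqrt b}+\omega_l\Big)^2+2\sum_t(\alpha_t-\alpha_t^*)^2\le4\epsilon .$$

Since $\alpha_t^*/\sqrt b\ge1/(4h)$, at most $256\epsilon h^2\le h/8$ indices $l\in J$ have $|\omega_l|<1/(8h)$. For $l\in J_1$, the number $\omega_l$ is the weight of the unique hit. So at least $h/8$ hits have $Z_{il}=1$.

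The expected number of such hits is therefore at least $h/16$, while the expected number of all hits is $h/2$. ∎

Next we turn this into a communication bound, using the information-theoretic method for set disjointness.

**Claim 2.** *The expected cost $\Gamma$ on the first family is $\Omega(Nm)$.*

*Proof.* Fix $i\ge2$. Write $Y=(Y_{il})_l$, and let $R$ be the shared randomness. Let $\Pi_i$ be the traffic between $v_i$ and the rest of the network. Extend it to a transcript $T_i$ by having the side that holds the output announce $(Z_{il})_l$. This is a two-party protocol on inputs $X$ and $Y$, because the side holding $X$ can generate all the other inputs privately.

With $H_2$ denoting binary entropy,

$$H(T_i)\le2\,\mathbb E|\Pi_i|+\sum_lH_2(\Pr[Z_{il}=1])+O(1).$$

Each message belongs to at most two of the $\Pi_i$. By Claim 1 and concavity, the average of $H(T_i)/m$ over $i$ is at most

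$$\iota:=\frac{4\Gamma}{(N-1)m}+H_2(8q)+O(1/m).$$

Let $Q_l=(R,X_{<l},Y_{>l})$. The pairs $(X_l,Y_l)$ are independent, so $X_l$ is independent of $Y_{<l}$ given $(Y_l,Q_l)$. The chain rule then gives

$$H(T_i)\ge I(T_i;X\mid Y,R)=\sum_lI(T_i;X_l\mid X_{<l},Y,R)\ge\sum_lI(T_i;X_l\mid Y_l,Q_l).$$

Using the chain rule in reverse order, we also get $H(T_i)\ge\sum_lI(T_i;Y_l\mid X_l,Q_l)$.

Let $P_{\mu\nu}$ be the law of $T_i$ given $Q_l$ and $(X_l,Y_l)=(\mu,\nu)$. Under this conditioning, $X_{>l}$ and $Y_{<l}$ are independent, and their laws do not depend on $(\mu,\nu)$. The rectangle property of protocols thus gives a factorization $P_{\mu\nu}(T)=\phi_\mu(T)\psi_\nu(T)$. In particular, $P_{00}P_{11}=P_{01}P_{10}$ pointwise.

Put $d_H(P,P')=\|\sqrt P-\sqrt{P'}\|$. This distance is at least the total variation distance, and its square is at most the Kullback-Leibler divergence. The identity above gives

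$$d_H^2(P_{00},P_{11})=d_H^2(P_{01},P_{10})\le2d_H^2(P_{00},P_{10})+2d_H^2(P_{00},P_{01}).$$

Each of the values $00$, $01$, $10$ has probability at least $1/4$. If $\bar P$ is the law of $T_i$ given $Q_l$ and $Y_l=0$, then

$$I(T_i;X_l\mid Y_l,Q_l)\ge\tfrac14\mathbb E\big[d_H^2(P_{00},\bar P)+d_H^2(P_{10},\bar P)\big]\ge\tfrac18\mathbb E\,d_H^2(P_{00},P_{10}).$$

In the same way, $I(T_i;Y_l\mid X_l,Q_l)\ge\frac18\mathbb E\,d_H^2(P_{00},P_{01})$. Averaging over $i$, $l$ and $Q_l$, we obtain $\mathbb E\,d_H^2(P_{00},P_{11})\le32\iota$.

The transcript determines $Z_{il}$, and $Q_l$ is independent of $(X_l,Y_l)$. By Claim 1,

$$\sqrt{32\iota}\ge\Pr[Z_{il}=1\mid11]-\Pr[Z_{il}=1\mid00]\ge\tfrac18-32q .$$

For small enough $q$ and $1/m$, this forces $\Gamma=\Omega(Nm)$. ∎

The second family accounts for moving the atoms.

**Claim 3.** *The cost is $\Omega(Dd\min\{r,1/\epsilon\})$.*

*Proof.* Now let $b$ be the largest power of $4$ not exceeding $d/2$, and let $k=\lfloor\min\{r/4,1/(64\epsilon)\}\rfloor$. For $j\in[2k]$, set

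$$a_j=e'_j+\frac{\sigma_j}{32\sqrt b},\qquad y=\frac1{2k}\sum_{j\le 2k}e'_j .$$

Here the $\sigma_j$ are independent uniform sign vectors on a common set of $b$ further coordinates. Place $k$ atoms at each of two nodes at distance $D$. As before, the atoms fit in records and can be explicit when $r=d$.

The uniform weight vector has expected objective $1/(4096k)$. Hence the optimum is at most $1/(64k)$ with probability at least $63/64$. If at least $k/2$ weights vanish, the objective is at least $1/(16k)>1/(64k)+\epsilon$. So with probability at least $0.6$, the output correctly contains more than $k/2$ atoms from each of the two nodes.

Consider a cut separating these nodes. Fix all random coins and the input of one side. Each transcript determines at most one output on that side. A fixed output correctly lists more than $k/2$ atoms of the other side with probability at most $2^{-kb/2}$. Take a union bound over both sides and all transcripts of at most $kb/4$ bits. The probability of producing such an output with so few bits is at most $4\cdot2^{-kb/4}\le0.1$. The cut therefore carries at least $kb/8$ bits in expectation.

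The breadth-first layers around one of the two nodes give $D$ edge-disjoint separating cuts. Summing over them proves the claim. ∎

**Theorem 4.** *Let $r\ge d$, and let $d$ and $1/\epsilon$ exceed an absolute constant. On every connected network, every randomized algorithm for (1) under Assumption 1 has cost*

$$\Omega\Big(N\min\Big\{r,\frac{\sqrt d}\epsilon,\frac1{\epsilon^2}\Big\}+Dd\min\Big\{r,\frac1\epsilon\Big\}\Big).$$

*This holds for the squared loss with $n=O(N/\epsilon^2)$ atoms. The atoms are explicit if $r=d$, and the feature map is a worst-case one otherwise.*

*Proof.* The cost is at least the larger of the bounds in Claims 2 and 3, and hence at least half their sum. ∎

#### 4.2.3 Remarks

When $r=\Omega(1/\epsilon)$ we have $M=\Omega(1/\epsilon)$, so Theorems 3 and 4 match. Padding with zero atoms extends the lower bound to larger $n$.

**Corollary 1.** *In the setting of Theorem 4, let $r=\Omega(1/\epsilon)$ and $n\ge N/\epsilon^2$. On every connected network, the randomized communication complexity of (1) is*

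$$\tilde\Theta\Big(N\min\Big\{r,\frac{\sqrt d}\epsilon,\frac1{\epsilon^2}\Big\}+\frac{Dd}\epsilon\Big).$$

The lower bound carries over to the simplex by including both signs of each atom. Claim 2 uses only the output weights, so it applies even when no atoms need to be delivered.

As a by-product, dFW gives the selected atoms to *every* node, which our algorithms do not. This stronger output rules out any substantial saving. Applying the argument of Claim 3 to the $N$ single-node cuts shows that it costs $\Omega(Nd\min\{r,1/\epsilon\})$ bits.

## 5 Related Work

### 5.1 Distributed Examples

Liu et al. (2016) gave an $O(Nd/\epsilon)$ protocol for linear SVM with a coordinator. They also proved a lower bound, quoted by Jin et al. (2018) as $\Omega(N\min\{d,1/\epsilon\})$. Jin et al. obtained $\tilde O(N(d+\sqrt{d/\epsilon}))$ for linear hard-margin SVM and $\nu$-SVM. These results use relative error, and the upper bounds suppress a margin parameter.

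For those quadratic problems with explicit atoms, a cost of $\tilde O(d)$ per node was therefore already known when $d\ge1/\epsilon$. The rate of Jin et al. is also better than that of Theorem 3 when $d\ll1/\epsilon$. Theorem 3 covers all smooth losses and gives the $\sqrt d/\epsilon$ rate for arbitrary kernels. Theorem 4 shows that the necessary cost per node keeps growing past $1/\epsilon$, up to $1/\epsilon^2$.

Arjevani and Shamir (2015) study rounds of communication for sums of local functions. Vempala et al. (2020) and Ghadiri et al. (2024) study the bit complexity of regression and linear programming with distributed rows.

### 5.2 Distributed Features

When $f$ is smooth in the $\ell_1$ norm, a direct distributed implementation of entropic acceleration (Nesterov, 2005) costs $O(Nd\sqrt{\log n/\epsilon})$. Theorem 2 lowers the exponent in the number of vector broadcasts and removes the dependence on $n$.

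Chen and Zhang (2026) show that, in our notation, $\Theta(Nd\log d)$ bits are needed for statistically optimal sparse regression with distributed features. Their upper bound uses a well-conditioned random design and a sparse true parameter. Our bounds concern optimization error on arbitrary atoms.

### 5.3 Relation to Ball Acceleration and Sublinear Optimization

The dual of (1) is a regularized maximum of $N$ convex functions. Ball acceleration minimizes a maximum of Lipschitz functions with $\tilde O(N\epsilon^{-2/3}+\epsilon^{-2})$ queries (Carmon et al., 2021; Asi et al., 2021). The exponents in Theorem 2 are the strongly convex counterparts of these, and we do not regard them as new in Euclidean geometry. We take softmax rejection sampling from Asi et al.

Carmon et al. (2024) extend ball acceleration to the simplex through a relaxed triangle inequality for the divergence. Algorithm 1 needs no such inequality. It uses only the affine-invariant constant $C_f$, and it returns a certified sparse solution of (1). Its use of averaged gradients is related to Lan (2013), Abernethy and Wang (2017) and Cutkosky (2019).

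Algorithm 2 builds on the sampled multiplicative weights of Clarkson et al. (2012), who also treat kernels. It borrows the idea of sampling a difference from a reference point from Carmon et al. (2019), and it uses optimistic updates as in Rakhlin and Sridharan (2013).

Claim 2 uses the Hellinger argument of Bar-Yossef et al. (2004), the conditioning of Braverman and Rao (2011), and averaging over nodes as in Phillips et al. (2012). Claim 3 follows the counting strategy of Bellet et al., with a different family of instances.

## 6 Conclusion

For Euclidean-smooth losses with $r=\Omega(1/\epsilon)$, locating the useful atoms and collecting them at one node takes $\tilde\Theta(NM+Dd/\epsilon)$ bits. Under bounded curvature alone, $\tilde O(\epsilon^{-1/3})$ vector broadcasts suffice. We have not shown that this last exponent is optimal, and our bounds do not match when $r\ll1/\epsilon$. Unlike dFW, our algorithms are randomized and need a bound on the curvature or smoothness. Their local running time and practical performance remain to be studied.

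## Appendix A: Proof of Theorem 2

After scaling, $C_f\le1$ and $K\ge12/\epsilon$. We measure directions by the seminorm

$$\|x\|_{\mathcal Z}=\max_{s,s'\in\mathcal Z}\langle x,s-s'\rangle .$$

The root cannot evaluate this seminorm. The first claim bounds it by a quantity that the root can compute.

**Claim 4.** *For $z,z'\in\mathcal Z$, we have $\|\nabla g(z)-\nabla g(z')\|_{\mathcal Z}\le2\sqrt{B(z,z')\ln K}+4/K$.*

*Proof.* Work in the affine hull of $\mathcal Z$. Suppose first that $g$ is twice continuously differentiable, and write $|v|_z^2=\langle v,\nabla^2g(z)v\rangle$. Letting $\gamma\to0$ in (2) gives $|s-z|_z\le1$. Hence $|s-s'|_z\le2$ for all $s,s',z\in\mathcal Z$.

Put $\phi(t)=|z-z'|_{z'+t(z-z')}\le2$, so that $B(z,z')=\int_0^1(1-t)\phi(t)^2\,dt$. Integrate the Hessian along the segment and apply Cauchy-Schwarz twice:

$$\|\nabla g(z)-\nabla g(z')\|_{\mathcal Z}\le2\int_0^1\phi(t)\,dt\le2\Big(B(z,z')\int_0^{1-1/K}\frac{dt}{1-t}\Big)^{1/2}+\frac4K .$$

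The last integral equals $\ln K$.

For general $g$, let $\xi$ have a smooth density supported in $\mathcal Z$, and set $g_\sigma(z)=\mathbb E\,g((1-\sigma)z+\sigma\xi)$. This function is smooth and convex. It satisfies (2), since each map $z\mapsto(1-\sigma)z+\sigma\xi$ is affine and sends $\mathcal Z$ into itself. As $\sigma\to0$, its values and gradients converge to those of $g$. ∎

**Claim 5.** *At every iteration, $\|x_k-\hat x_k\|_{\mathcal Z}\le1/\eta$. The acceptance probability in step 3 lies in $[e^{-2},1]$, and the accepted node has law proportional to $e^{-\eta h_i(x_k)}$.*

*Proof.* The definition of $\lambda_k$ gives $(k+\theta W_k)\bar\ell_k=\theta W_{k-1}\bar\ell_{k-1}+(1+\theta)k\ell_k$. With $L_0=0$, it follows that

$$L_k-L_{k-1}=k(2\ell_k-\bar\ell_k). \tag{4}$$

For $k\ge2$, write $\bar\ell_{k-1}=\sum_t\pi_t\ell_t$ as a convex combination. Then $F_{k-1}=\sum_t\pi_tB(z_{k-1},z_{t-1})\ge0$. Claim 4 and Jensen's inequality give $\|u_k-\bar u_{k-1}\|_{\mathcal Z}\le\rho_k$. Hence

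$$\|u_k-\bar u_k\|_{\mathcal Z}\le\rho_k,\qquad\|\bar u_k-\bar u_{k-1}\|_{\mathcal Z}\le\lambda_k\rho_k .$$

If iteration $k$ has a broadcast, then $\hat x_k=x_k$. Otherwise, $W_k-W_\tau\le\theta W_\tau$ and $E:=\sum_{t=\tau+1}^kt\rho_t\le1/(4\eta)$. By (4),

$$x_k-\hat x_k=\sum_{t=\tau+1}^kt\,\big[2(u_t-\bar u_t)+(\bar u_t-\bar u_\tau)\big].$$

For $j>\tau$ we have $\lambda_j\le2j/(\theta W_\tau)$. So $\|\bar u_t-\bar u_\tau\|_{\mathcal Z}\le2E/(\theta W_\tau)$ for $\tau<t\le k$. Therefore

$$\|x_k-\hat x_k\|_{\mathcal Z}\le2E+(W_k-W_\tau)\frac{2E}{\theta W_\tau}\le4E\le1/\eta .$$

It follows that $|h_i(x_k)-h_i(\hat x_k)-\langle x_k-\hat x_k,z_0\rangle|\le1/\eta$, which gives the range of the acceptance probability. The product of the proposal and acceptance probabilities is $e^{-\eta h_i(x_k)}$ times a factor independent of $i$. ∎

**Claim 6.** *In one run of the loop,*

$$\mathbb E\Big[W_Kg(z_K)-\min_{\mathcal Z}L_K\Big]+\mathbb E\sum_{k=2}^K\lambda_kW_{k-1}F_{k-1}\le3K .$$

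*Proof.* Put $F_0=0$. Apply (3) with $w_k=k$, once with $\ell=0$ and once with $\ell=\bar\ell_k$. Note that $(g-\bar\ell_k)(z_{k-1})=(1-\lambda_k)F_{k-1}$ and $k^2/(2W_k)\le1$. Adding the two inequalities and using (4),

$$W_k\big(g(z_k)+F_k\big)-W_{k-1}\big(g(z_{k-1})+F_{k-1}\big)+\lambda_kW_{k-1}F_{k-1}\le(L_k-L_{k-1})(s_k)+2. \tag{5}$$

Let $\Phi(x)=-\eta^{-1}\ln\big(\operatorname{avg}_ie^{-\eta h_i(x)}\big)$. This function is concave, $\Phi(0)=0$, and

$$\Phi(x)\le\min_ih_i(x)+\frac{\ln N}\eta=\min_{z\in\mathcal Z}\langle x,z\rangle+K .$$

The function $L_k$ is determined before $s_k$ is drawn. By Claim 5, the conditional mean of $s_k$ is a supergradient of $\Phi$ at $x_k$. Thus $\mathbb E\langle x_k-x_{k-1},s_k\rangle\le\mathbb E[\Phi(x_k)-\Phi(x_{k-1})]$, and

$$\mathbb E\sum_k(L_k-L_{k-1})(s_k)\le\mathbb E[L_K(0)+\Phi(x_K)]\le\mathbb E\min_{\mathcal Z}L_K+K .$$

Sum (5) over $k$ and discard $W_KF_K\ge0$. ∎

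*Proof of Theorem 2.* The function $L_K/W_K$ is a convex combination of the $\ell_t$, so it lies below $g$. The quantity in the stopping criterion is therefore nonnegative and bounds the optimality gap. By Claim 6, its expectation is at most $6/(K+1)\le\epsilon/2$. Each run thus stops with probability at least $1/2$, and the expected total cost is at most twice that of one run. The output is a convex combination of $s_1,\dots,s_K$, all of which the root holds.

We now count the broadcasts in one run. The condition $W_k>(1+\theta)W_\tau$ causes at most $\ln W_K/\ln(1+\theta)=O(K^{1/3}\ln K)$ of them. The condition on $\rho$ causes at most $4\eta\sum_{k=2}^Kk\rho_k$.

For $2\le k\le K$, we have $k^2/W_{k-1}\le4$ and $1/\lambda_k\le2\theta K$. By Cauchy-Schwarz and Claim 6,

$$\mathbb E\sum_{k=2}^Kk\sqrt{F_{k-1}}\le\Big(3K\sum_{k=2}^K\frac{k^2}{\lambda_kW_{k-1}}\Big)^{1/2}\le\sqrt{24\,\theta K^3}.$$

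Hence $4\eta\,\mathbb E\sum_kk\rho_k=O(K^{1/3}\ln N\sqrt{\ln K})$. Each broadcast costs $O(Nd)$.

To draw a proposal, the nodes add up their weights toward the root, and a token walks down the tree according to the subtree sums. This costs $O(N)$. Contacting the proposed node and retrieving its atom costs $O(Dd)$. By Claim 5, an iteration uses at most $e^2$ proposals in expectation. The stopping test costs $O(Nd)$. Adding these costs proves the theorem. ∎

## Appendix B: Proof of Theorem 3

Under Assumption 1, $C_f\le4$. We also use the standard inequality for convex functions with $1$-Lipschitz gradient:

$$\|\nabla g(z)-\nabla g(z')\|^2\le2B(z,z'). \tag{6}$$

Write

$$u^*=\nabla g(z^*),\qquad\Delta_p=g(\bar z_p)-g(z^*),\qquad\delta_p=\max_{s\in\mathcal S}|\langle s,\hat q_p-q_p\rangle| .$$

Optimality of $z^*$ gives $B(\bar z_p,z^*)\le\Delta_p$. Hence $\|q_p-u^*\|^2\le2\Delta_p$.

**Claim 7.** *The sketch $\hat w=\mathrm{Sk}_b(w)$ is unbiased. For $\|s\|\le1$ and $t\in\mathbb R$,*

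$$\mathbb E\,e^{t\langle s,\hat w-w\rangle}\le e^{\pi t^2\rho^2/b}.$$

*Consequently, $\mathbb E\max_{s\in\mathcal S}|\langle s,\hat w-w\rangle|\le2\rho\sqrt{\pi\ln(4n)/b}$.*

*Proof.* Unbiasedness follows from $\|w\|\,\mathbb E[\xi\operatorname{sgn}\langle\xi,w\rangle]=\sqrt{2/\pi}\,w$.

Let $V=\sqrt{\pi/2}\,\rho\,\sigma_1\langle s,\xi_1\rangle$, and let $\varsigma$ be an independent uniform sign. Then $\varsigma V$ is a centered Gaussian with variance at most $\pi\rho^2/2$. By symmetrization,

$$\mathbb Ee^{t(V-\mathbb EV)}\le\mathbb Ee^{2t\varsigma V}\le e^{\pi t^2\rho^2}.$$

Averaging $b$ independent copies gives the first bound. The second is the usual maximal inequality for at most $4n$ sub-Gaussian variables. ∎

**Claim 8.** *Conditionally on the history through step 1 of phase $p$,*

$$\mathbb E\,\Delta_{p+1}\le\Delta_p/8+2\delta_p+\epsilon^2+2^{-(p+1)} .$$

*Proof.* Write $K=K_p$ and $x_k=k\hat q_p+\sum_{t\le k}\hat w_t$. Let $\rho_k$ be the scale used in the sketch $\hat w_k$. The function

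$$\Psi(x)=-\eta^{-1}\ln\big(\operatorname{avg}_{s\in\mathcal S}e^{-\eta\langle s,x\rangle}\big)$$

is concave, with $\Psi(0)=0$ and $\Psi(x)\le\langle z^*,x\rangle+\ln(2n)/\eta$.

Condition on the history before iteration $k$, which determines $u_k$ and $\rho_k$. Let $\mu_k$ be the law of $s_k$. Its mean is $\bar s_k=\nabla\Psi(x_{k-1}+\hat q_p)$. By concavity,

$$\Psi(x_{k-1}+\hat q_p)-\Psi(x_{k-1})\ge\langle\bar s_k,\hat q_p\rangle .$$

Next apply Jensen's inequality, Claim 7, and Hoeffding's lemma with $|\langle s,u_k-q_p\rangle|\le\rho_k$:

$$\mathbb E\Psi(x_k)-\Psi(x_{k-1}+\hat q_p)\ge-\frac1\eta\ln\sum_s\mu_k(s)\,\mathbb Ee^{-\eta\langle s,\hat w_k\rangle}\ge\langle\bar s_k,u_k-q_p\rangle-\Big(\pi+\frac12\Big)\eta\rho_k^2 .$$

Add the two inequalities and sum over $k$. The sketches are unbiased, and $|\langle s_k-z^*,\hat q_p-q_p\rangle|\le2\delta_p$. We obtain

$$\mathbb E\sum_k\langle u_k,s_k-z^*\rangle\le\frac{\ln(2n)}\eta+2K\delta_p+4\eta\sum_k\mathbb E\rho_k^2. \tag{7}$$

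Now sum (3) with unit weights and $\ell=0$. This gives $Kg(z_K)\le\sum_k\ell_k(s_k)+2(1+\ln K)$. By (6),

$$\ell_k(s_k)=g(z^*)-B(z^*,z_{k-1})+\langle u_k,s_k-z^*\rangle\le g(z^*)-\tfrac12\|u_k-u^*\|^2+\langle u_k,s_k-z^*\rangle .$$

Since $\rho_k\le\|u_k-q_p\|+\epsilon$, we also have $\rho_k^2\le3\|u_k-u^*\|^2+6\Delta_p+3\epsilon^2$. Substitute these bounds and (7). The terms $\|u_k-u^*\|^2$ have total coefficient $12\eta-\frac12<0$ and can be dropped. Thus

$$\mathbb E\Delta_{p+1}\le24\eta\Delta_p+2\delta_p+12\eta\epsilon^2+\frac{200\ln(2n)+2+2\ln K}K .$$

We have $24\eta\le1/8$. For large enough $c_1$, the last term is at most $2^{-(p+1)}$. ∎

*Proof of Theorem 3.* We show by induction that

$$\mathbb E\Delta_p\le8\cdot2^{-p}\quad(0\le p\le P),\qquad\mathbb E\delta_p\le(p+1)\epsilon/P\quad(-1\le p<P).$$

Initially $\delta_{-1}=0$. Smoothness, the choice of $\bar z_0$ and convexity give

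$$g(\bar z_0)\le g(0)+\langle\nabla g(0),\bar z_0\rangle+\tfrac12\le g(0)+\langle\nabla g(0),z^*\rangle+1\le g(z^*)+1 .$$

Suppose the bounds hold for $\Delta_0,\dots,\Delta_p$ and for $\delta_{p-1}$. Methods (a) and (b) give $\delta_p\le\epsilon/P$ directly. For method (c), we have $\|q_0-q_{-1}\|\le1$, and for $p\ge1$,

$$\mathbb E\|q_p-q_{p-1}\|\le\sqrt{2\mathbb E\Delta_p}+\sqrt{2\mathbb E\Delta_{p-1}}=O(2^{-p/2}).$$

The scale of the sketch therefore has mean $O(2^{-p/2})$. Claim 7 and the choice of $b_p$ give $\mathbb E\delta_p\le\mathbb E\delta_{p-1}+\epsilon/P$. Since $\epsilon\le2^{-(p+1)}$, Claim 8 then gives

$$\mathbb E\Delta_{p+1}\le(2+2+1+1)\,2^{-(p+1)},$$

which completes the induction.

By Markov's inequality, $\Delta_P\le80\epsilon$ with probability at least $0.9$. The final local run then returns a solution with gap at most $81\epsilon$ and $O(1/\epsilon)$ atoms.

We now count bits. Since $\|q_p-\nabla g(0)\|\le1$, method (a) can name a point of a fixed net using $O(r\log(1/\epsilon))$ bits. Method (b) uses $\tilde O(2^pd)$ bits, and method (c) uses $\tilde O(2^{-p}\epsilon^{-2})$. Because

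$$\min\{2^pd,\ 2^{-p}\epsilon^{-2}\}\le\min\{\sqrt d/\epsilon,\ \epsilon^{-2}\},$$

all the announcements together cost $\tilde O(NM)$. Fetching $\bar z_0$ costs $\tilde O(N+Dd)$.

There are $K_{\rm tot}=\sum_pK_p=\tilde O(1/\epsilon)$ inner iterations. Each broadcasts one short sketch, moves one record across at most $D$ edges, and draws one sample.

It remains to draw the samples with finite precision. Each node sends its parent the logarithm of its computed subtree weight, rounded to within $\zeta$. A token then walks down the tree according to the reported weights. Every atom is drawn with its intended probability up to a factor $e^{\pm2D\zeta}$. Taking $\zeta=1/(1000DK_{\rm tot})$ changes the law of the sampled atoms and sketches by at most $0.01$ in total variation.

By Assumption 1 and Gaussian tail bounds, all the logarithms sent are polynomially bounded in $nNd/\epsilon$, except with probability $0.01$. In that exceptional case we abort. Each sample thus costs $\tilde O(N)$ bits.

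The total cost is $\tilde O(NM+(N+Dd)/\epsilon)$, and the success probability exceeds $2/3$. Running the algorithm with the largest power of two not exceeding $\epsilon/81$ as its accuracy finishes the proof. ∎
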